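# Optimal Private Sparse Sketches for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private sketch lets an analyst solve least-squares problems without returning to the data, at the price of an implicit ridge penalty. Das and Dasgupta reduced this penalty for CountSketch by keeping its randomness secret. We first prove that their mechanism still needs a ridge nearly linear in the number $r$ of released rows. We then show that mixing the buckets of a secret CountSketch with a small Gaussian matrix reduces this dependence to $\sqrt r$. The mechanism runs in input-sparsity time, makes no assumption on the data beyond a row-norm bound, and asymptotically has the same privacy parameters as the dense Gaussian sketch. More generally, in the regime of inverse-polynomial $\delta$, we determine up to a constant factor the smallest ridge obtainable by any post-processing of a secret sketch with $m$ buckets and $s$ nonzeros per column.

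## 1 Introduction

Regression models are often fitted to medical and financial records that cannot be published. Given features $X\in\mathbb R^{n\times d}$ and responses $y\in\mathbb R^n$, least-squares regression asks for
$$\beta^*=\arg\min_{\beta}\|X\beta-y\|_2^2 .$$
One way to make such data usable is to publish a small matrix $\tilde A$ in place of $A=[X,y]$ under $(\varepsilon,\delta)$-differential privacy (DP). The sketches considered here guarantee that $\tilde A^\top\tilde A$ is within a factor $1\pm\mu$ of $A^\top A+\lambda I$. Regression on the sketch then approximates ridge regression on the data, and $\lambda$ measures the price of privacy.

Suppose that the rows of $A$ have norm at most $B$. A dense Gaussian sketch with $r\ge\ln(1/\delta)$ rows needs only $\lambda=O(B^2\sqrt{r\ln(1/\delta)}/\varepsilon)$ [She19], but it is expensive to apply. CountSketch takes $O(\mathrm{nnz}(A))$ time. Das and Dasgupta [DD25] showed that it needs $\lambda=\Omega(B^2r/\varepsilon^2)$ when its randomness is public. Their main theorem certifies a smaller noise level for *Hidden CountSketch*, which keeps the hashes and signs secret. They left open both tighter accounting and lower bounds for hidden sketches. We address the resulting question: *how small can the ridge be when the data are accessed only through a secret sparse sketch?*

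We first show that better accounting has limited scope. Hidden CountSketch needs $\lambda=\Omega(B^2r/\ln r)$. At the size $r=\Omega(d^2/\mu^2)$ required by the utility theorem of [DD25], this is nearly quadratic in $d$.

We therefore keep the buckets secret too, and release $r$ noisy Gaussian combinations of them. Our main theorem (Theorem 5.3) transfers every privacy guarantee of the dense Gaussian sketch to this mechanism, with a small additional loss. With one nonzero per column and slightly more than $d\sqrt r$ buckets, the additional loss tends to zero (Corollary 5.5). Up to logarithms, the ridge falls from $B^2d^2/\mu^2$ to $B^2\sqrt d/(\mu\varepsilon)$. The output has $O(d/\mu^2)$ rows, and the pass over the data still costs $O(\mathrm{nnz}(A))$.

Finally, we determine the whole trade-off. For $m$ buckets and $s$ nonzeros per column, in the parameter range of Theorem 6.1, the optimal ridge is
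$$
\Theta\!\left(B^2\left[\frac{\sqrt{d\ln(1/\delta)}}{\mu\varepsilon}+\frac{d^2}{\mu^2\,m\,s\ln m}\right]\right). \tag{1}
$$
No private mechanism can improve on the first term. The second is the cost of using a sparse sketch, and it applies to every method of adding noise to the buckets or post-processing them.

## 2 Related Work

**Sketching for regression.** Sparse subspace embeddings were developed in [CW17, NN13]. Bourgain, Dirksen and Nelson [BDN15] showed that very sparse embeddings need few rows when the subspace is incoherent. We use this phenomenon, since the ridge makes every leverage score small. Obtaining a denser sketch by hashing scaled copies of each row goes back to [DKS10]. Following a fast sketch by a Gaussian one is standard without privacy; see [CNW16].

**Private $\ell_2$ regression.** The privacy of Gaussian projections was discovered in [BBDS12], applied to regression by Sheffet [She17, She19], and sharpened by Lev et al. [LSS+25]. Perturbing $A^\top A$ gives spectral error $O(B^2\sqrt{d\ln(1/\delta)}/\varepsilon)$ [DTTZ14]. These methods require a dense projection or the exact Gram matrix.

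**Fast private sketches.** Upadhyay [Upa14] initiated the study of fast private projections. Besides [DD25], the closest work is FastMix [LSS+26], which also applies a Gaussian sketch after a fast one. The two-stage private architecture is theirs. Their first stage $S$ is public, and their target ridge is multiplied by a private upper estimate of
$$1+2\max_i\|(S^\top SA-A)_{i,:}\|_2/B.$$
This factor depends on the data and can grow with $n$. Their Hadamard implementation spends $O(nd\log n)$ time on the input and matches the Gaussian sketch up to a constant in favourable regimes. By making the first stage a secret CountSketch, we remove this factor for all datasets and obtain input-sparsity time.

**Privacy amplification.** A secret bucket is an instance of random allocation [FS25]. The observation that a secret sign cancels the first-order privacy loss is from [DD25], where it is applied to a shift of the mean. We apply it to a perturbation of the covariance, whose size depends on all the other records.

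**Lower bounds.** Our proofs use fingerprinting [BUV14, KMS22]. The first term of (1) is a variant of known bounds for covariance estimation [DTTZ14, Nar23], with the dependence on $\delta$ obtained by the replication argument of [SU16]. For the second term we combine fingerprinting with max-information [RRST16] and a search over all sketching matrices. We know of no earlier bound of this kind. Memory lower bounds for other private problems appear in [ELM26].

## 3 Preliminaries

Let $D=d+1$. A dataset is a matrix $A=[X,y]\in\mathbb R^{n\times D}$ whose rows have norm at most $B$. Write $\beta_{-1}=(\beta^\top,-1)^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms. Matrices carry the trace inner product. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Write $P\approx_{\varepsilon,\delta}R$ if $P(\mathcal T)\le e^\varepsilon R(\mathcal T)+\delta$ for every event $\mathcal T$, and likewise with $P$ and $R$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its output laws satisfy this relation whenever one row is replaced. By *group privacy*, replacing $k$ rows gives parameters $(k\varepsilon,\ \delta\sum_{i<k}e^{i\varepsilon})$.

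A CountSketch with $m$ buckets has columns $g_ie_{h(i)}$, where all $g_i\in\{\pm1\}$ and $h(i)\in[m]$ are independent and uniform.

**Definition 3.1 (Accuracy).** A mechanism is *$(\mu,\lambda)$-accurate* if, for every dataset $A$, its output determines a symmetric matrix $M$ that with probability at least $2/3$ satisfies
$$-\mu(A^\top A+\lambda I)\preceq M-A^\top A\preceq\mu(A^\top A+\lambda I).$$
For a released sketch $\tilde A$ we take $M=\tilde A^\top\tilde A-\lambda I$.

This is the property from which [DD25] derive their utility theorem.

The *dense Gaussian sketch* releases $r^{-1/2}(GA+\sqrt\lambda E)$, where $G\in\mathbb R^{r\times n}$ and $E\in\mathbb R^{r\times D}$ have independent standard Gaussian entries.

**Definition 3.2 (Admissible ridge).** For given $r,D,B$, the value $\lambda>0$ is *$(\varepsilon,\delta)$-admissible* if the dense Gaussian sketch is $(\varepsilon,\delta)$-DP for every $n$.

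Let $\Gamma(\Sigma)$ be the law of an $r\times D$ matrix with independent $\mathcal N(0,\Sigma)$ rows. Every positive semidefinite matrix is the Gram matrix of sufficiently many short rows. Admissibility is therefore equivalent to
$$\Gamma(\Sigma+aa^\top)\approx_{\varepsilon,\delta}\Gamma(\Sigma+a'a'^\top)\quad\text{for all }\Sigma\succeq\lambda I\text{ and }\|a\|,\|a'\|\le B. \tag{2}$$

**Lemma 3.3 ([She19]).** For $\varepsilon\le1$ and $\delta\le1/3$, every $\lambda\ge CB^2\big(\sqrt{r\ln(1/\delta)}+\ln(1/\delta)\big)/\varepsilon$ is $(\varepsilon,\delta)$-admissible.

## 4 Private Sparse Sketch with Hidden Randomness

### 4.1 Price of privacy for Hidden CountSketch

Hidden CountSketch releases $SA+E$, where $S$ is a secret CountSketch with $r$ buckets and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. Its ridge is $r\sigma^2$.

**Proposition 4.1.** Let $S$ be a CountSketch with $r$ buckets. Let $E$ be independent of $(A,S)$, with $\mathbb E[E^\top E]\preceq\lambda I$, and suppose that releasing $SA+E$ is $(1,1/4)$-DP. Put $k=\lceil\log_2(24r)\rceil$. If $D\ge k$, or if $E$ has i.i.d. centred Gaussian entries, then
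$$\lambda\ge rB^2/(8k).$$

With less noise, an observer who scans the buckets can recognise a single record. To do better, the mechanism must process the buckets further.

### 4.2 Lower Bounds

We next allow arbitrary processing.

**Definition 4.2 (Hidden-randomness sketches).** A mechanism belongs to $\mathcal F_{\rm hid}(m,s)$ if it draws $S\in\mathbb R^{m\times n}$ independently of $A$, with each column taking values in a fixed set of at most $(2m)^s$ vectors, and outputs a randomised function of $(S,SA)$. Privacy is required only of the output.

The columns may have any joint distribution. The class includes all scaled sign matrices with $s$ nonzeros per column, and all scaled sums of $s$ CountSketches.

**Theorem 4.3 (Lower bound for hidden sketches).** There are absolute constants $c,\mu_0,d_0>0$ with the following property. Suppose that
$$d\ge d_0,\qquad \mu\le\mu_0,\qquad \varepsilon\le1,\qquad e^{-cd}\le\delta\le(\varepsilon/d)^5,\qquad n\ge d^2/\varepsilon .$$
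Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(\mu,\lambda)$-accurate.

(a) We have $\lambda\ge cB^2\sqrt{d\ln(1/\delta)}/(\mu\varepsilon)$.

(b) If also $\mathcal M\in\mathcal F_{\rm hid}(m,s)$ with $m\ge d/\mu^2$, then $\lambda\ge cB^2d^2/(\mu^2ms\ln(2m))$.

For (b), we use about $d\lambda/B^2$ random records. An accurate output must correlate strongly with the fluctuations of the buckets. The observer does not know $S$, but can try every possible value of it. If $\lambda$ is small, there are too few candidates for such a correlation to arise by chance, and this contradicts privacy. The proofs for this section are in Appendix B.

## 5 Private Sparse Sketch via Hidden Randomness and Mixing

> **Algorithm 1: Mixed Hidden CountSketch**
>
> **Input:** a dataset $A$, number of buckets $m$, sparsity $s$, output size $r$, ridge $\lambda$.
>
> 1. Draw independent CountSketches $S_1,\dots,S_s$ with $m$ buckets. Put $S=s^{-1/2}\sum_lS_l$ and compute $Z=SA$.
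> 2. Draw $G\in\mathbb R^{r\times m}$ and $E\in\mathbb R^{r\times D}$ with independent standard Gaussian entries.
> 3. Release $\tilde A=r^{-1/2}(GZ+\sqrt\lambda E)$, and discard everything else.

Given $Z$, the matrix $\sqrt r\tilde A$ has law $\Gamma(Z^\top Z+\lambda I)$. Sampling from this law directly gives total time $O(s\cdot\mathrm{nnz}(A)+(m+r)D^2)$.

Running the algorithm with sparsity $s$ is the same as running it with sparsity $1$ on the *replicated dataset*, in which each row $a$ is replaced by $s$ copies of $a/\sqrt s$. We therefore begin with $s=1$.

### 5.1 Privacy and Utility Guarantees

Throughout, $L\ge\max\{1,\ln m\}$ controls the failure probability, and $\tau\in(0,1]$ bounds the ridge leverage of a row. Put
$$\bar D=D+L,\qquad J=\frac{L}{\ln(e+\tau m/\bar D)} .$$
Note that $1/2\le J\le L$.

If a row $a$ enters a bucket $z$ with sign $g$, the covariance changes by
$$aa^\top+g(az^\top+za^\top).$$
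The first term is exactly the change in the dense sketch. The second can be arbitrarily large in Euclidean norm, but only its size relative to the covariance matters. Our first lemma bounds the buckets on that scale.

**Lemma 5.1 (Buckets).** Let $U$ be a matrix with $D$ columns, with $\|U\|\le1$ and squared row norms at most $\tau$. Let $S$ be a CountSketch with $m\ge C\bar DL$ buckets, and suppose that $C\tau JL\le1$. With probability at least $1-e^{-2L}$,
$$\max_j\|(SU)_{j,:}\|\le C\Big(\sqrt{\bar D/m}+\sqrt\tau J\Big),$$
$$\|U^\top S^\top SU-U^\top U\|\le\min\Big\{\tfrac12,\ C\Big(\sqrt{\bar DL/m}+\tau JL\Big)\Big\}.$$

The next lemma shows that averaging over the secret bucket and sign makes the cross term almost undetectable. It applies even when each component of the mixture could be detected separately.

**Lemma 5.2 (Hidden cross term).** Let $u,c_1,\dots,c_m\in\mathbb R^D$ satisfy $\|u\|^2\le\tau$, $\|c_j\|\le\ell$ and $\sum_jc_jc_j^\top\preceq I$. Put $\kappa=\sqrt\tau\,\ell$ and $\Delta_j=uc_j^\top+c_ju^\top$. Suppose that $r\ge\bar D$, that $r\kappa^2\le L/64$, and that
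$$\eta':=C\Big(\kappa^2\sqrt{rL}+e^{C\kappa\sqrt{rL}}\,\frac{\tau r\sqrt{\bar DL}}{m}\Big)\le1 .$$
Then
$$\frac1{2m}\sum_{j=1}^m\sum_{g=\pm1}\Gamma(I+g\Delta_j)\ \approx_{\eta',\,4e^{-2L}}\ \Gamma(I).$$

**Theorem 5.3 (Privacy of Algorithm 1).** There is an absolute constant $C_0$ such that the following holds. Let $s=1$ and $\tau\ge B^2/\lambda$, and define
$$H=\sqrt{\frac{\tau r\bar DL}{m}}+\tau J\sqrt{rL},\qquad
\eta=C_0\,\tau\sqrt{rL}\,\Big(\tau J^2+e^{C_0H}\frac{\sqrt{r\bar D}}{m}\Big).$$
Assume that
$$r\ge\bar D,\qquad m\ge C_0\bar DL,\qquad C_0\tau JL\le1,\qquad C_0H\le L,\qquad \eta\le1.$$
If $\lambda$ is $(\varepsilon_0,\delta_0)$-admissible, then Algorithm 1 is
$$\big(\varepsilon_0+\eta,\ \ e^\eta\delta_0+12e^{\varepsilon_0-2L}\big)\text{-DP}.$$

*Proof sketch.* Condition on the hashes and signs of the unchanged rows. Lemma 5.1 supplies the hypotheses of Lemma 5.2, which removes the cross term under each of the two datasets. What remains is the pair in (2). The full proof is in Appendix C. ∎

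Neither $n$ nor the spectrum of $A$ appears in the bound.

**Theorem 5.4 (Utility of Algorithm 1).** Let $\mu\in(0,1)$, $r\ge C\bar D/\mu^2$, $m\ge CrL$ and $\lambda\ge CB^2L^2/(s\mu)$. With probability at least $1-e^{-L}$,
$$(1-\mu)(A^\top A+\lambda I)\preceq\tilde A^\top\tilde A\preceq(1+\mu)(A^\top A+\lambda I). \tag{3}$$
On this event, the minimiser $\beta$ of $\|\tilde A\beta_{-1}\|^2$ satisfies
$$\|X\beta-y\|^2\le\frac{1+\mu}{1-\mu}\min_{\tilde\beta}\big(\|X\tilde\beta-y\|^2+\lambda\|\tilde\beta\|^2\big)+\frac{2\mu}{1-\mu}\lambda .$$
Moreover, a minimiser $\hat\beta$ of $\|\tilde A\beta_{-1}\|^2-(1-\mu)\lambda\|\beta_{-1}\|^2$ satisfies, for every $\tilde\beta$,
$$\|X\hat\beta-y\|^2\le\frac{1+\mu}{1-\mu}\|X\tilde\beta-y\|^2+\frac{2\mu\lambda}{1-\mu}\big(1+\|\tilde\beta\|^2\big). \tag{4}$$

The first regression bound has the same form as that of [DD25], so the values of $\lambda$ can be compared directly.

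### 5.2 Calibration of the Noise

With enough buckets, any accountant for the dense sketch, including an exact one, can be used with vanishing loss.

**Corollary 5.5 (Matching the dense sketch).** Fix $\varepsilon>0$, $\gamma\in(0,1/2]$ and $K\ge2$. Let $r\to\infty$, with
$$r\ge2D,\qquad Dr^{1/2+\gamma}\le m\le r^K,\qquad r^{-K}\le\delta\le1/2.$$
If $\lambda$ is $(\varepsilon,\delta)$-admissible, then Algorithm 1 with $s=1$ and the same $\lambda$ is $\big(\varepsilon+r^{-\gamma+o(1)},\,(1+o(1))\delta\big)$-DP.

The next calibration is non-asymptotic. It covers fewer buckets, every sparsity, and arbitrarily small $\delta$.

**Corollary 5.6 (General calibration).** Let $\varepsilon\le1$ and $\delta\le1/2$. Put $L=\ln(ms/\delta)$ and $\phi=\ln(e+\varepsilon^2m/s^2)$, and assume that $r\ge\bar D$ and $m\ge CrL$. Algorithm 1 is $(\varepsilon,\delta)$-DP whenever
$$\lambda\ge CB^2\left(\frac{\sqrt{rL}}{\varepsilon}+\frac{r\bar DL}{ms\,\phi^2}+\frac{\sqrt r\,L^{3/2}}{s\,\phi}+\frac{L^2}{s}\right). \tag{5}$$

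## 6 Results and Discussion

**Theorem 6.1 (Optimal ridge).** Fix $K\ge5$, and let $d$ and $C_K$ be sufficiently large in terms of $K$. Suppose that $\mu\le\mu_0$, $\varepsilon\le1$, $n\ge d^2/\varepsilon$, and
$$d^{-K}\le\delta\le(\varepsilon/d)^5,\qquad \frac{C_K\,d\ln d}{\mu^2}\le m\le d^K,\qquad 1\le s\le\varepsilon m^{1/3}.$$
The infimum of those $\lambda$ for which $\mathcal F_{\rm hid}(m,s)$ contains an $(\varepsilon,\delta)$-DP, $(\mu,\lambda)$-accurate mechanism is given by (1), with constants depending only on $K$. Algorithm 1 attains this order with $r=O(d/\mu^2)$.

*Proof.* The lower bound is Theorem 4.3. For the upper bound, take $r=\lceil C\bar D/\mu^2\rceil$ and apply Corollary 5.6 and Theorem 5.4. In the stated range, $L$, $\phi$, $\ln m$ and $\ln(1/\delta)$ are all $\Theta_K(\ln d)$, and $\bar D=O(d)$. The first two terms of (5) are then the two terms of (1). The last two terms, and the requirement $L^2/(s\mu)$ in Theorem 5.4, are $O_K(\sqrt{rL})$. ∎

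**The number of buckets.** In this range, a hidden sparse sketch matches the best unrestricted private mechanism up to a constant exactly when
$$ms=\Omega\big(\varepsilon d^{3/2}/(\mu\ln^{3/2}d)\big).$$
In particular, one nonzero per column suffices, with fewer buckets than the $d^2/\mu^2$ used in [DD25]. The additive term in (4) is then $O\big(B^2\sqrt{d\ln(1/\delta)}\,(1+\|\tilde\beta\|^2)/\varepsilon\big)$.

**Comparison.** The table takes $B=1$, omits logarithms, and assumes no useful lower bound on $\sigma_{\min}(A)$. The third column omits the cost of processing the compressed matrix.

| Mechanism | Released rows | Cost of the pass over $A$ | Ridge |
|---|---|---|---|
| Hidden CountSketch [DD25] | $d^2/\mu^2$ | $\mathrm{nnz}(A)$ | at least $d^2/\mu^2$ |
| Dense Gaussian [She19, LSS+25] | $d/\mu^2$ | $d\cdot\mathrm{nnz}(A)$, via $A^\top A$ | $\sqrt d/(\mu\varepsilon)$ |
| FastMix [LSS+26] | $d/\mu^2$ | $nd$ | $\sqrt d/(\mu\varepsilon)$ times a data-dependent factor |
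| Algorithm 1, $s=1$ | $d/\mu^2$ | $\mathrm{nnz}(A)$ | $\sqrt d/(\mu\varepsilon)$ |

## 7 Conclusion

A secret CountSketch followed by Gaussian mixing attains the optimal ridge in input-sparsity time, and (1) gives the cost of using fewer buckets. Our constants are not optimised, so we make no numerical claim for the small sketches tested in [DD25]. The lower bounds concern summaries that preserve the whole quadratic objective, and they do not address the release of a single estimator. The corresponding trade-off for $\ell_1$ regression remains open.

## A Concentration Inequalities

**(T1)** [BLM13] If $f$ is a $\rho$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\rho^2$, and each tail of $f-\mathbb Ef$ beyond $t$ has probability at most $e^{-t^2/(2\rho^2)}$.

**(T2)** [BLM13] For a standard Gaussian vector $z$ and a symmetric matrix $K$,
$$\Pr\big[z^\top Kz-\operatorname{tr}K>2\|K\|_F\sqrt x+2\|K\|x\big]\le e^{-x}.$$
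In particular, the inner product of two independent standard Gaussian vectors in $\mathbb R^q$ exceeds $\sqrt{2qx}+x$ with probability at most $e^{-x}$.

**(T3)** [DS01] For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$. Each of the two bounds fails with probability at most $e^{-t^2/2}$.

**(T4)** (Talagrand's inequality [Tal96; Led01, Chapter 7], combined with Lévy's maximal inequality.) Let $\xi_i$ be independent symmetric random vectors with $\|\xi_i\|\le\rho$. Let $w\ge\mathbb E\|\sum_i\xi_i\|$ and $v\ge\|\sum_i\mathbb E\xi_i\xi_i^\top\|+16\rho w$. Then
$$\Pr\Big[\max_k\Big\|\sum_{i\le k}\xi_i\Big\|>w+t\Big]\le C\exp\Big(-\frac{t}{C\rho}\ln\Big(1+\frac{t\rho}{v}\Big)\Big).$$

**(T5)** [Tro11] Let $V_i$ be a martingale of symmetric $D\times D$ matrices with $V_0=0$. Suppose that, almost surely, its increments have norm at most $\rho$ and its predictable quadratic variation has norm at most $v$. Then
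$$\Pr\big[\max_i\|V_i\|\ge t\big]\le2D\exp\big(-t^2/(2v+2\rho t/3)\big).$$

## B Proofs for Section 4

### Proof of Proposition 4.1

Suppose that $D\ge k$, and keep only the first $k$ columns of the output. For $a$ in the ball of radius $B$ in $\mathbb R^k$, let $\mathcal T_a$ be the event that some output row lies within $B/2$ of $a$ or $-a$.

If the only nonzero record is $a$, the noise in its bucket has expected squared norm at most $k\lambda/r$. By Markov's inequality, $\mathcal T_a$ has probability at least $1-4k\lambda/(rB^2)$. Under the zero dataset, the output does not depend on $a$. Comparing volumes, the probability of $\mathcal T_a$, averaged over a uniform $a$ in the ball, is then at most $2r\cdot2^{-k}\le1/12$. Privacy gives
$$1-\frac{4k\lambda}{rB^2}\le\frac e{12}+\frac14<\frac12 ,$$
which is the claim.

For $\mathcal N(0,\sigma^2)$ entries, test whether some entry of the first column exceeds $B/2$ in absolute value. This has probability at least $1/2$ if the only nonzero record is $Be_1$, and at most $2re^{-B^2/(8\sigma^2)}$ under the zero dataset. Privacy gives $\sigma^2\ge B^2/(8\ln(8er))\ge B^2/(8k)$, and $\lambda\ge r\sigma^2$. ∎

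### The hard distribution

By scaling, assume $B=1$. Throughout, $d$ is sufficiently large. Put $p=\lfloor D/2\rfloor$. Let $K_0$ be an absolute constant fixed below, and put $\mu_0=1/(3K_0)$ and $\sigma=K_0\mu/\sqrt p$.

Draw $\Theta\in\mathbb R^{p\times p}$ with independent $\mathcal N(0,\sigma^2)$ entries. Independently draw standard Gaussian matrices $X,\Xi\in\mathbb R^{N\times p}$, with rows $x_i,\xi_i$, and put $Y=X\Theta+\Xi$. The matrix $A$ consists of $k$ copies of each row of $(20p)^{-1/2}[X,Y]$, padded with zeros to size $n\times D$.

By (T1) and (T3), except with probability
$$\zeta=(2N+1)e^{-p/2},$$
we have $\|\Theta\|\le3K_0\mu\le1$ and $\|x_i\|,\|\xi_i\|\le2\sqrt p$ for all $i$. In that case every row of $A$ has norm at most $1$.

Extend $\mathcal M$ arbitrarily to inputs with longer rows. In part (b), choose the extension so that it remains a randomised function of $(S,SA)$. Let $M_{12}$ be the $p\times p$ block of $M$ corresponding to $X^\top Y$. Let $Q_0$ be an orthogonal polar factor of $M_{12}$, so that $\langle Q_0,M_{12}\rangle=\|M_{12}\|_*$. Round $Q_0$ to a member $Q$ of a fixed finite set of orthogonal matrices, with $\|Q-Q_0\|_F\le1$.

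Let $Q'$ be the result of the same procedure when rows of norm greater than $1$ are first replaced by zero. Then $Q'$ is private for all inputs, and we may couple the two runs so that $\Pr[Q\ne Q']\le\zeta$.

In part (a), put $\Pi=I_N$. In part (b), we take $k=1$ and let $\Pi$ be the orthogonal projection onto the row space of the first $N$ columns of $S$. Define the score
$$T=\langle Q,X^\top\Pi\,\Xi\rangle .$$

**Lemma B.1 (Accuracy forces a large score).** Suppose that $p/\mu^2\le N\le d^2$, $kN\le n$ and $\lambda\le kN/(20p)$. If $t\ge0$ and $\Pr[T>t]\le1/N$, then $t\ge c_1p^2/\mu$ for an absolute constant $c_1>0$.

*Proof.* Put $\rho=kN/(20p)$. Apply (T3) to $[X,\Xi]$. With probability $1-o(1)$, we have $\|\Theta\|\le1$, $\|A\|^2\le C\rho$, and
$$\|X^\top Y/N-\Theta\|\le\|X^\top X/N-I\|+\|X^\top\Xi/N\|\le C\sqrt{p/N}\le C\mu .$$
When the mechanism is accurate, we also have
$$\|M_{12}/\rho-X^\top Y/N\|\le\mu(\|A\|^2+\lambda)/\rho\le C\mu.$$
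Thus the event $\mathcal S=\{\|M_{12}/\rho-\Theta\|\le C_1\mu\}$ has probability at least $0.6$, where $C_1$ does not depend on $K_0$. Fix $K_0=200C_1$.

On $\mathcal S$, we have $\langle Q_0,\Theta\rangle\ge\|\Theta\|_*-2C_1p\mu$. Off $\mathcal S$, we have $\langle Q_0,\Theta\rangle\ge-\|\Theta\|_*$. From $\|\Theta\|_*\ge\|\Theta\|_F^2/\|\Theta\|$, (T2) and (T3), we get $\mathbb E\|\Theta\|_*\ge\sigma p^{3/2}/4$. By (T1), $\operatorname{Var}\|\Theta\|_*\le p\sigma^2$. Rounding costs at most $\mathbb E\|\Theta\|_F\le\sigma p$. Hence
$$\mathbb E\langle Q,\Theta\rangle\ge0.2\cdot\frac{\sigma p^{3/2}}4-\sigma\sqrt p-\frac{\sigma p^{3/2}}{100}-\sigma p\ \ge\ \frac{\sigma p^{3/2}}{30}.$$

Condition on $X$ and $\Pi Y$, and in part (b) also on $S$. Then $Q$ is independent of $\Theta$. The conditional law of $\Theta$ is Gaussian, and its mean $\bar\Theta$ satisfies the normal equations
$$X^\top\Pi(Y-X\bar\Theta)=\bar\Theta/\sigma^2 .$$
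Since $\Xi=Y-X\Theta$, it follows that
$$\mathbb ET=\sigma^{-2}\,\mathbb E\langle Q,\Theta\rangle\ge\frac{p^2}{30K_0\mu}.$$
On the other hand, $\mathbb ET^2\le p\,\mathbb E\|X^\top\Pi\Xi\|_F^2\le p^3N$. By Cauchy–Schwarz,
$$\mathbb ET\le t+\sqrt{\mathbb ET^2\cdot\Pr[T>t]}\le t+p^{3/2}.$$
The claim follows with $c_1=1/(60K_0)$. ∎

We also need a crude form of the max-information bound of [RRST16], which has a short proof.

**Lemma B.2.** Let $W=(W_1,\dots,W_N)$ have independent coordinates. Let $O$ be the finite-valued output of a $(1,\delta)$-DP mechanism on $W$, and let $O^\circ$ be a copy of $O$ independent of $W$. For every event $\mathcal T$,
$$\Pr[(W,O)\in\mathcal T]\le(2e)^N\Pr[(W,O^\circ)\in\mathcal T]+2N\delta .$$

*Proof.* Let $q_i$ be the conditional law of $O$ given $W_1,\dots,W_i$. By independence, $q_{i-1}$ is obtained from $q_i$ by resampling $W_i$. Privacy therefore gives $q_i(\mathcal B)\le e\,q_{i-1}(\mathcal B)+\delta$ for every set $\mathcal B$. For $\mathcal B_i=\{o:q_i(o)>2e\,q_{i-1}(o)\}$, this yields $q_i(\mathcal B_i)\le2\delta$. Except with probability $2N\delta$, the output lies in no $\mathcal B_i$, and then $q_N(O)\le(2e)^Nq_0(O)$. Integrating this inequality over $\mathcal T$ proves the lemma. ∎

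### Proof of Theorem 4.3(a)

A $(\mu,\lambda)$-accurate mechanism is also $(\mu_0,\mu\lambda/\mu_0)$-accurate, so we may assume $\mu=\mu_0$. Put $L_0=\ln(1/\delta)$ and
$$k=\lfloor L_0/(4\varepsilon)\rfloor,\qquad N=\lfloor c_2p^{3/2}/\sqrt{L_0}\rfloor,\qquad c_2=\min\{1,\,c_1/(4\mu_0)\}.$$
If the constant $c$ in the theorem is small, then $L_0\le p$, $p/\mu_0^2\le N\le d^{3/2}$, and $kN\le n$. Suppose for a contradiction that $\lambda\le kN/(20p)$.

Here $T=\sum_ix_i^\top Q\xi_i$. Put $t_0=\sqrt{2pL_0}+L_0\le3\sqrt{pL_0}$. If the $k$ copies of row $i$ are replaced by zero, the resulting orthogonal matrix is independent of $(x_i,\xi_i)$. By (T2), the corresponding $i$th summand exceeds $t_0$ with probability at most $\delta$. Group privacy, applied conditionally on the data, gives
$$\Pr[x_i^\top Q'\xi_i>t_0]\le e^{k\varepsilon}(\delta+\delta/\varepsilon)\le2\delta^{3/4}/\varepsilon\le2d^{-15/4}.$$
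Thus $\Pr[T>Nt_0]\le2Nd^{-15/4}+\zeta\le1/N$. But $Nt_0\le3c_2p^2<c_1p^2/\mu_0$, which contradicts Lemma B.1. Hence $\lambda>kN/(20p)\ge c\sqrt{dL_0}/\varepsilon$. ∎

### Proof of Theorem 4.3(b)

Put $b=s\ln(2m)\ge1$. Part (a) gives $\lambda\ge c_3\sqrt d/\mu$ for an absolute constant $c_3$. If $\lambda\ge d\min\{c_3^2,1/21\}$, we are done, because $d^2/(\mu^2mb)\le d$. Otherwise
$$1/\mu^2\le\lambda^2/(c_3^2d)\le\lambda.$$
Take $k=1$ and $N=\lceil20p\lambda\rceil$. Then $p/\mu^2\le N\le21p\lambda\le d^2\le n$, so Lemma B.1 applies.

The projection $\Pi$ belongs to a fixed family $\mathcal P$ of at most $e^{bN}$ projections, each of rank at most $m$. For a fixed orthogonal $O$ and a fixed $P\in\mathcal P$,
$$\langle O,X^\top P\Xi\rangle=\langle PXO,P\Xi\rangle$$
is an inner product of independent standard Gaussian vectors of dimension at most $mp$. Put $x=(b+3)N$ and $t=\sqrt{2mpx}+x$. By (T2) and a union bound,
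$$\Pr\Big[\max_{P\in\mathcal P}\langle O,X^\top P\Xi\rangle>t\Big]\le e^{-3N}.$$

This event does not involve the secret matrix. Given $\Theta$, the pairs $(x_i,\xi_i)$ are independent, and $Q'$ is a private function of them. Lemma B.2 therefore gives
$$\Pr[T>t]\le(2e)^Ne^{-3N}+2N\delta+\zeta\le1/N,$$
where we used $N\le d^2$ and $\delta\le d^{-5}$. Lemma B.1 now yields $\sqrt{2mpx}+x\ge c_1p^2/\mu$. Since $m\ge p/\mu$,
$$x\ge c\min\Big\{\frac{p^3}{\mu^2m},\frac{p^2}{\mu}\Big\}=\frac{cp^3}{\mu^2m}.$$
Finally, $x\le84\,bp\lambda$, which proves the claim. ∎

## C Proofs for Section 5

### Proof of Lemma 5.1

Let $u_i$ be the rows of $U$. Then $\sum_iu_iu_i^\top\preceq I$ and $\sum_i\|u_i\|^2\le D$. Let
$$z_j^{(i)}=\sum_{k\le i}\mathbb 1\{h(k)=j\}\,g_ku_k$$
be bucket $j$ after $i$ rows have been inserted.

*Bucket norms.* The final bucket has covariance at most $I/m$ and expected squared norm at most $D/m$. We may therefore apply (T4) with
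$$\rho=\sqrt\tau,\qquad w=\sqrt{\bar D/m},\qquad v=2\max\{w^2/L,\ 16\rho w\}.$$
Take $t=C'(w+\rho J)$ with $C'\ge64$. We claim that
$$\frac t\rho\ln\Big(1+\frac{t\rho}v\Big)\ge\frac{C'L}2 .$$

- If $v=32\rho w$, then $1+t\rho/v\ge e+\rho/w$, because $J\ge1/2$. The left side is at least $\frac12C'J\ln(e+\rho^2/w^2)=C'L/2$.
- Otherwise $\rho L/w\le1$ and $t\rho/v\ge\rho L/w$. The left side is at least $(C'w/\rho)\cdot\rho L/(2w)=C'L/2$.

Choose $C'$ large and take a union bound over the $m\le e^L$ buckets. Except with probability $e^{-3L}$,
$$\max_{i,j}\|z_j^{(i)}\|\le\ell:=(C'+1)\Big(\sqrt{\bar D/m}+\sqrt\tau J\Big). \tag{6}$$

*Embedding.* Define
$$V_i=\sum_jz_j^{(i)}z_j^{(i)\top}-\sum_{k\le i}u_ku_k^\top .$$
This is a martingale with increments $g_i(u_iz^\top+zu_i^\top)$, where $z=z_{h(i)}^{(i-1)}$. Stop it at the first time that $\|V_i\|>1$ or some bucket has norm greater than $\ell$.

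Up to and including that time, each increment has norm at most $2\sqrt\tau\ell$. Also, given the past,
$$\mathbb E\,zz^\top=\frac1m\sum_jz_j^{(i-1)}z_j^{(i-1)\top}\preceq\frac2mI,\qquad \mathbb E\|z\|^2\le\frac{2D}m.$$
Since $(uz^\top+zu^\top)^2\preceq2\|z\|^2uu^\top+2\|u\|^2zz^\top$, the stopped martingale has predictable quadratic variation at most $(8D/m)I$. By (T5) and $D\le e^L$, except with probability $e^{-3L}$ its norm never exceeds
$$C\big(\sqrt{DL/m}+\sqrt\tau\,\ell L\big)\le C\big(\sqrt{\bar DL/m}+\tau JL\big)\le\tfrac12 .$$
Here we used $\tau L\le2\tau JL\le1$ and the hypotheses of the lemma. When this bound and (6) both hold, the martingale is never stopped. Its final value is $U^\top S^\top SU-U^\top U$. The total failure probability is at most $2e^{-3L}\le e^{-2L}$. ∎

### Proof of Lemma 5.2

Let $P$ be the mixture, let $R=\Gamma(I)$, and let $\Lambda=dP/dR$. For $Y\sim R$, put $W=Y^\top Y-rI$. Since $L\le r$, we have $\kappa\le1/8$, and so $\|\Delta_j\|_F\le2\kappa\le1/4$.

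*Step 1: the likelihood ratio.* Let $\psi(x)=\ln(1+x)-x/(1+x)$. The formula for the Gaussian density gives
$$\ln\frac{d\Gamma(I+\Delta)}{dR}=\frac12\big\langle\Delta(I+\Delta)^{-1},W\big\rangle-\frac r2\operatorname{tr}\psi(\Delta).$$
We have $\psi(x)=x^2/2+O(|x|^3)$ for $|x|\le1/4$, and $\Delta(I+\Delta)^{-1}=\Delta-\Delta^2(I+\Delta)^{-1}$. The likelihood ratio $\Lambda_{j,g}$ of component $(j,g)$ therefore satisfies
$$\ln\Lambda_{j,g}=g\langle c_j,Wu\rangle-\frac r4\|\Delta_j\|_F^2-\frac12\langle K_{j,g},W\rangle+O(r\kappa^3), \tag{7}$$
where $K_{j,g}=\Delta_j^2(I+g\Delta_j)^{-1}$ and $\|K_{j,g}\|_F\le6\kappa^2$.

Apply (T2) with $x=10L$ to the matrices $\pm I_r\otimes K_{j,g}$ and $\pm I_r\otimes\Delta_j$, and apply (T3) to $Y$. Since $r\ge\bar D\ge L$, there is an event $\mathcal G_0$ with $R(\mathcal G_0^c)\le(6m+2)e^{-10L}$ on which, for all $j$ and $g$,
$$|\langle K_{j,g},W\rangle|\le C\kappa^2\sqrt{rL},\qquad |\langle c_j,Wu\rangle|\le H':=C\kappa\sqrt{rL},$$
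$$\|Y\|\le C\sqrt r,\qquad \|W\|\le C\sqrt{r\bar D}.$$
Also $r\kappa^3\le\kappa^2\sqrt{rL}$, because $r\kappa^2\le L$. Exponentiating (7) and averaging over $j$ and $g$ shows that, on $\mathcal G_0$,
$$e^{-\eta_1}F(Wu)\le\Lambda\le e^{\eta_1}F(Wu), \tag{8}$$
where
$$\eta_1=C\kappa^2\sqrt{rL},\qquad F(v)=\frac1m\sum_je^{-r\|\Delta_j\|_F^2/4}\cosh\langle c_j,v\rangle .$$

*Step 2: concentration.* On $\mathcal G_0$, the vector $Wu$ lies in the convex set
$$\mathcal K=\Big\{v:\ \|v\|\le C\sqrt{\tau r\bar D},\ \ \max_j|\langle c_j,v\rangle|\le H'\Big\}.$$
For $v\in\mathcal K$, use $|\sinh x|\le|x|e^{|x|}$, and use $\sum_jc_jc_j^\top\preceq I$ twice, to obtain
$$\|\nabla F(v)\|\le\frac1m\Big(\sum_j\sinh^2\langle c_j,v\rangle\Big)^{1/2}\le\frac{e^{H'}\|v\|}{m}.$$
This is where the secret sign is used: without it, $\sinh$ would be replaced by an exponential, which does not vanish at zero.

For $Y,Y'\in\mathcal G_0$,
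$$\|(Y^\top Y-Y'^\top Y')u\|\le C\sqrt{\tau r}\,\|Y-Y'\|_F.$$
Hence the restriction of $Y\mapsto F(Wu)$ to $\mathcal G_0$ is Lipschitz with constant $Ce^{H'}\tau r\sqrt{\bar D}/m$. Extend it to all matrices with the same constant, by McShane's theorem, and let $\omega$ be the mean of the extension under $R$. By (T1), there is an event $\mathcal G\subseteq\mathcal G_0$ with
$$R(\mathcal G^c)\le(6m+4)e^{-10L}\le e^{-6L}$$
on which
$$|F(Wu)-\omega|\le\eta_2:=Ce^{H'}\tau r\sqrt{\bar DL}/m . \tag{9}$$

*Step 3: the same event is likely under $P$.* Gaussian integration gives
$$\mathbb E_R\Lambda_{j,g}^2=\det(I-\Delta_j^2)^{-r/2}\le e^{r\|\Delta_j\|_F^2}\le e^{L}.$$
By convexity, $\mathbb E_R\Lambda^2\le e^L$. Cauchy–Schwarz then gives $P(\mathcal G^c)\le(e^Le^{-6L})^{1/2}\le e^{-2L}$.

*Step 4: indistinguishability.* Choose the constant in the statement so that $\eta'\ge20(\eta_1+\eta_2)$. Then $\eta_1,\eta_2\le1/20$. By (8) and (9),
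$$\omega+\eta_2\ge e^{-\eta_1}P(\mathcal G)>0.8,\qquad\text{so}\qquad\omega-\eta_2>0.7 .$$
The ratio of any two values of $\Lambda$ on $\mathcal G$ is therefore at most $e^{2\eta_1}(1+3\eta_2)\le e^{\eta'}$.

The likelihood ratio of $P(\cdot\mid\mathcal G)$ to $R(\cdot\mid\mathcal G)$ is proportional to $\Lambda$ and has mean one, so it lies in $[e^{-\eta'},e^{\eta'}]$. Conditioning on $\mathcal G$ changes each law by at most $e^{-2L}$ in total variation. Since $1+e^{\eta'}\le4$, we conclude that $P\approx_{\eta',\,4e^{-2L}}R$. ∎

### Proof of Theorem 5.3

Let the two datasets have rows $a$ and $a'$ in the position where they differ. Let $A_-$ consist of the common rows, and let $Z_0$ be their CountSketch, with rows $z_j$. Put
$$\Sigma=A_-^\top A_-+\lambda I,\qquad \Sigma_0=Z_0^\top Z_0+\lambda I.$$
The matrix $U=A_-\Sigma^{-1/2}$ has norm at most $1$, and its squared row norms are at most $B^2/\lambda\le\tau$. By Lemma 5.1, except with probability $e^{-2L}$ we have $\Sigma_0\succeq\Sigma/2$ and
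$$\max_j\|\Sigma_0^{-1/2}z_j\|\le\sqrt2\max_j\|\Sigma^{-1/2}z_j\|\le\ell:=C\Big(\sqrt{\bar D/m}+\sqrt\tau J\Big).$$
This event depends only on $Z_0$, whose law is the same under both datasets. Fix such a $Z_0$.

Put $\Sigma_a=\Sigma_0+aa^\top$. Under the first dataset, the conditional law of $\sqrt r\tilde A$ is
$$P_a=\frac1{2m}\sum_{j,g}\Gamma\big(\Sigma_a+g(az_j^\top+z_ja^\top)\big).$$
Multiply the output on the right by $\Sigma_a^{-1/2}$. This turns $P_a$ into the mixture of Lemma 5.2, with $u=\Sigma_a^{-1/2}a$ and $c_j=\Sigma_a^{-1/2}z_j$. Since $\Sigma_a\succeq\Sigma_0=\sum_jz_jz_j^\top+\lambda I$,
$$\|u\|^2\le\tau,\qquad \|c_j\|\le\ell,\qquad \sum_jc_jc_j^\top\preceq I.$$
With $\kappa=\sqrt\tau\ell$, and using $\bar D\le\sqrt{r\bar D}$,
$$\kappa\sqrt{rL}\le CH,\qquad \kappa^2\sqrt{rL}\le C\tau\sqrt{rL}\,\big(\tau J^2+\sqrt{r\bar D}/m\big).$$
For large $C_0$, the assumption $C_0H\le L$ thus gives $r\kappa^2\le L/64$, and we have $\eta'\le\eta/2$. The same argument applies to $a'$. With $\delta_1=4e^{-2L}$, Lemma 5.2 and (2) give
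$$P_a\approx_{\eta/2,\,\delta_1}\Gamma(\Sigma_a)\approx_{\varepsilon_0,\delta_0}\Gamma(\Sigma_{a'})\approx_{\eta/2,\,\delta_1}P_{a'} .$$
Chain these three relations and average over $Z_0$. The multiplicative factor is $e^{\varepsilon_0+\eta}$, and the additive term is at most
$$e^{\eta/2}\delta_0+(1+e^{\varepsilon_0+\eta/2})\delta_1+e^{-2L}\le e^\eta\delta_0+12e^{\varepsilon_0-2L}.\qquad∎$$

### Proof of Theorem 5.4

Let $A^{(s)}$ be the replicated dataset. Its Gram matrix is $A^\top A$. Apply Lemma 5.1 to $A^{(s)}(A^\top A+\lambda I)^{-1/2}$ with $\tau=B^2/(s\lambda)$. Since $J\le L$, the hypotheses imply that $Z^\top Z+\lambda I$ is within a factor $1\pm\mu/3$ of $A^\top A+\lambda I$, except with probability $e^{-2L}$.

Given $Z$, (T3) shows that $\tilde A^\top\tilde A$ is within a factor $1\pm\mu/3$ of $Z^\top Z+\lambda I$, except with probability $e^{-2L}$. Together these prove (3).

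By (3) and the optimality of $\beta$, for every $\tilde\beta$,
$$(1-\mu)\big(\|X\beta-y\|^2+\lambda\big)\le(1+\mu)\big(\|X\tilde\beta-y\|^2+\lambda\|\tilde\beta\|^2+\lambda\big).$$
This rearranges to the first regression bound. For the second, (3) gives
$$(1-\mu)\|Av\|^2\le\|\tilde Av\|^2-(1-\mu)\lambda\|v\|^2\le(1+\mu)\|Av\|^2+2\mu\lambda\|v\|^2 .$$
The middle expression is a positive semidefinite quadratic form, so $\hat\beta$ exists. Comparing $v=\hat\beta_{-1}$ with $v=\tilde\beta_{-1}$ proves (4). ∎

### Proof of Corollary 5.5

Apply (2) with $\Sigma=\lambda I$, $a=Be_1$ and $a'=0$. The squared norm of the first column, divided by $\lambda$, is distributed as $(1+B^2/\lambda)\chi_r^2$ or as $\chi_r^2$. If $B^2/\lambda\ge4x/\sqrt r$ and $r\ge4x^2$, then by Chebyshev's inequality the threshold $r+x\sqrt r$ separates these laws with both error probabilities at most $2/x^2$. For a large constant $x=x(\varepsilon)$, this contradicts (2). We may therefore take $\tau=4x/\sqrt r$.

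Set $L=K\ln r$. Then $\bar D\le(1+L)D$, so
$$\sqrt r\,\bar D/m\le r^{-\gamma+o(1)},\qquad \tau m/\bar D\ge r^{\gamma-o(1)}.$$
Hence $J=O(1)$ and $H=O(\sqrt{\ln r})$, and
$$\eta=O(\sqrt{\ln r})\Big(r^{-1/2}+e^{O(\sqrt{\ln r})}\,r^{-\gamma+o(1)}\Big)\le r^{-\gamma+o(1)}.$$
All hypotheses of Theorem 5.3 hold for large $r$. Finally, $12e^{\varepsilon-2L}=o(\delta)$. ∎

### Proof of Corollary 5.6

Put $\varepsilon'=\varepsilon/s$ and $\delta'=\delta/(es)$. By replication and group privacy, it suffices to show that the algorithm with sparsity $1$ is $(\varepsilon',\delta')$-DP for row bound $B/\sqrt s$.

Put $\tau=B^2/(s\lambda)$, and let $\theta$ be the reciprocal of the constant in (5). Then
$$\tau\sqrt{rL}\le\theta\varepsilon',\qquad \frac{\tau r\bar DL}{m}\le\theta\phi^2,\qquad \tau\sqrt r\,L^{3/2}\le\theta\phi,\qquad \tau L^2\le\theta . \tag{10}$$
We take $\theta$ to be a sufficiently small constant. Since $\ln(6/\delta')\le L\le r$, Lemma 3.3 shows that $\lambda$ is $(\varepsilon'/2,\delta'/6)$-admissible for row bound $B/\sqrt s$.

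From (10) and $J\le L$, we get $\tau JL\le\theta$ and $H\le2\sqrt\theta\,\phi$. Since $\phi\le2L$, it follows that $C_0H\le\phi/8\le L$. It remains to bound $\eta$.

Put $q=\tau r\sqrt{\bar DL}/m$ and $x=\varepsilon'^2m$, so that $\phi=\ln(e+x)$. The first two inequalities in (10) give
$$q\le\theta\varepsilon'\frac{\sqrt{r\bar D}}m\qquad\text{and}\qquad q\le\frac{\theta\phi^2}{\sqrt{\bar DL}}.$$
As $\bar D\le r\le m$, the first bound is at most $\theta\varepsilon'$, and the geometric mean of the two is at most $\theta\varepsilon'\phi x^{-1/4}$. Therefore
$$e^{C_0H}q\le\theta\varepsilon'(e+x)^{1/8}\min\{1,\ x^{-1/4}\ln(e+x)\}\le C\theta\varepsilon' .$$
It follows that $\eta\le C_0(\theta^2+C\theta)\varepsilon'\le\varepsilon'/2$. Theorem 5.3 now gives privacy parameter at most $\varepsilon'$, with additive term at most
$$e^{1/2}\delta'/6+12e^{1/2-2L}\le\delta'.\qquad∎$$
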